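# When Does Consolidation Make Linear Q-Learning Converge? An Exact Criterion for Fixed Off-Policy Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with permanent and transient value functions learn control through Q-learning updates, which can diverge under function approximation. Anand & Precup (2026) analyze these agents for on-policy prediction, and decay the transient component to preserve plasticity. We show that decay and consolidation at many timescales can also remove divergence, and we determine exactly when. Consider a finite discounted MDP, shared linear features, and a fixed sampling distribution. The mean dynamics can be made globally stable for every reward if and only if no policy that is greedy on an open set of weights has a TD matrix with a real eigenvalue at most zero. The sampled algorithm then converges almost surely to the unique solution of the projected Bellman equation. In particular, stable prediction for each policy implies convergent control, an implication that fails for ordinary Q-learning. The required timescales depend on the conditioning of the problem and can be exponentially spread. We determine their worst-case number up to a constant factor. We also give sufficient conditions for separate features and for slot-based tables without eviction.

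## 1 Introduction

Continual reinforcement learning (CRL) asks an agent to keep what it has learned while it continues to adapt. Anand and Precup [1, 2] use two value functions for this purpose. A transient one is trained on TD errors and repeatedly decayed, and a permanent one slowly absorbs their sum. Their recent paper [2] gives the components different representations, including a hash table with adjustable generalization. Its theory aims to rule out divergence, but concerns on-policy prediction. Its large experiments use Q-learning, whose off-policy updates can diverge even with linear features [3]. This leaves open when permanent–transient *control* converges.

Linear Q-learning can be unstable in three ways. The update for a fixed policy can push the weights directly away from the solution. It can make them spiral outwards. Finally, every fixed policy can be stable while switching between greedy policies is not. We show that decaying the weights towards their own averages, taken over enough timescales, removes the second and third failures and never the first. Global convergence of a nonlinear algorithm thereby reduces to an exact test on one policy at a time.

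We make three contributions, all for finite MDPs and a fixed sampling distribution:

- For shared linear features, we characterize when consolidation can stabilize Q-learning for every reward, and prove almost sure convergence in that case (Theorem 5.4).
- We give matching upper and lower bounds on the worst-case number of timescales. No fixed number suffices for all problems (Theorem 5.6).
- We prove convergence with separate features whenever each policy has a unique prediction fixed point at every discount up to $\gamma$. We also treat the table of [2] with full bins and no eviction (Section 6).

## 2 Background

**Linear Q-learning.** Fix a finite MDP with transitions $P$, rewards $r(s,a)$, discount $\gamma\in(0,1)$ and Bellman optimality operator $\mathcal T$. Let $Q_x=\Phi x$ with $x\in\mathbb R^n$. State–action pairs are sampled from a distribution $d$, and $D=\operatorname{diag}(d)$. The mean dynamics of Q-learning are $\dot x=-F(x)$, where

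$$F(x)=\Phi^\top D\,(Q_x-\mathcal TQ_x).$$

The *projected Bellman equation* is $F(x)=0$. For a deterministic policy $\pi$, let $\mathcal C_\pi$ be the closed polyhedral cone of weights for which $\pi$ is greedy. On this cone,

$$F(x)=A_\pi x-\Phi^\top Dr,\qquad A_\pi=\Phi^\top D(I-\gamma P_\pi)\Phi .$$

We call $\pi$ *essential* if $\mathcal C_\pi$ has nonempty interior. The essential cones cover $\mathbb R^n$.

**Conditions and remedies.** Exact spectral conditions are known for prediction [4]. For control, the standard sufficient conditions supply one Lyapunov function common to all policies [5, 6]. Ridge penalties can force convergence, but move the solution [7, 8]. Sampling that follows the greedy policy can keep the weights bounded [9]. Greedy-GQ [10] and Zap Q-learning [11] differentiate through the bootstrap target. They lie outside the class studied here, and our necessity result does not apply to them.

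**System-level approaches.** Memory at many timescales was proposed by Benna and Fusi [12] and applied to CRL in [13, 14]. Asadi et al. [15] pull the online weights towards one slower copy. Two ideas from other fields anticipate the linear part of our mechanism. Feedback towards a moving average damps oscillations [16], and linear systems of small fractional order are stable when their eigenvalues avoid a thin sector [17]. Our contribution is a global theorem for the nonlinear control problem, with its converse.

## 3 Permanent and Transient Learning at Many Timescales

We let the permanent component be a mixture of $m$ *traces* $\theta_1,\dots,\theta_m\in\mathbb R^n$. With overall weights $x$, put

$$Q^{(P)}=\Phi\sum_j c_j\theta_j,\qquad Q^{(T)}=\Phi w,\qquad w=x-\sum_jc_j\theta_j .$$

Given a transition $(S_t,A_t,S'_t)$ with features $\phi_t=\phi(S_t,A_t)$, the agent computes the usual TD error

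$$\delta_t=r(S_t,A_t)+\gamma\max_aQ_{x_t}(S'_t,a)-Q_{x_t}(S_t,A_t)$$

and updates

$$x_{t+1}=x_t+\eta_t(\alpha\delta_t\phi_t-w_t),\qquad \theta_{j,t+1}=\theta_{j,t}+\eta_tb_j(x_t-\theta_{j,t}).\tag{1}$$

For $m=1$, this is the shared-feature architecture of [1], with continuous decay and with consolidation performed directly on the weights.

A *schedule* is a choice of $m$ and of positive numbers $\alpha,b_j,c_j$ with $\sum_jc_j=1$. A *power-law schedule* has

$$b_j=\sigma4^{-j},\qquad c_j\propto(1-\beta)^j,\qquad 0<\beta<1.$$

We take $\sigma=1$ except in Section 6.1. The mean dynamics of (1) are

$$\dot x=-\alpha F(x)+\sum_jc_j(\theta_j-x),\qquad \dot\theta_j=b_j(x-\theta_j).\tag{2}$$

At an equilibrium, every trace equals $x$ and $F(x)=0$. Consolidation therefore introduces no bias.

## 4 Illustrations

### 4.1 Prediction

Suppose that there is one policy, with TD matrix $A$, and that $r=0$. If $Av=-\zeta v$, then (2) has the solution

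$$x=e^{st}v,\quad \theta_j=\frac{b_j}{s+b_j}e^{st}v\qquad\text{whenever}\qquad g(s):=s+\sum_j\frac{c_js}{s+b_j}=\alpha\zeta.\tag{3}$$

For real $\zeta>0$ there is always a root $s>0$, so no schedule helps. For nonreal $\zeta$, a schedule may move all roots into the left half-plane.

**An oscillating table.** In the table of [2], a bin has $\ell$ slots. Reads and writes put weight $\rho$ on the focal slot and spread $1-\rho$ over the others. With full bins, an update at one pair changes the values in proportion to a column of

$$K=(1-q)I+qJ,\qquad q=1-\Big(\frac{\ell\rho-1}{\ell-1}\Big)^2,\tag{4}$$

where $J$ averages within bins. Without decay, the mean dynamics are $\dot Q=KD(\gamma PQ-Q)$.

Take one table with the Craftax values from [2]: $\rho=0.85$, $\ell=32$ and $\gamma=0.99$, so $q\approx0.286$. Arrange 24 bins in a cycle and mark one state in each. The marked state of bin $k$ moves to that of bin $k+1$. The other states move to the marked state of bin $k-6$. Give marked states unnormalized sampling weight $\varepsilon$ and the others weight 1.

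Let $\omega=e^{i\pi/12}$. A mode with values $e^{st}\omega^ku$ on marked states and $e^{st}\omega^kv$ elsewhere satisfies

$$s(u-q\bar u)=(1-q)\varepsilon(\gamma\omega-1)u,\qquad s(v-q\bar u)=-(1-q)(i\gamma u+v),$$

where $\bar u=(u+31v)/32$. Substitute $s=(1-q)\varepsilon s'$ and let $\varepsilon\to0$. The limiting system has the simple root

$$s'=\frac{\gamma\omega-1}{1-q/32+31i\gamma q/32},\qquad \operatorname{Re}s'\approx0.025>0 .$$

The table on its own thus diverges for small $\varepsilon$. Corollary 6.2 shows that traces make it converge.

### 4.2 Control

**Every matrix is a TD matrix.** Given an $n\times n$ matrix $A$, sample uniformly from $n$ states whose features are the coordinate vectors. State $i$ moves to an unsampled absorbing state $i'$, whose features are row $i$ of $(I-nA)/\gamma$. The TD matrix is then $A$.

**Stable policies, unstable control.** Carmona et al. [18] construct a continuous vector field on $\mathbb R^3$ that is linear and asymptotically stable on each side of a plane through the origin, but whose origin is unstable. By continuity, its two matrices differ by rank one. After a change of coordinates, it therefore has the form

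$$\dot x=-Ax+\max(0,f^\top x)\,(1,0,0)^\top .$$

Use the MDP above, and give state $1'$ a second action whose features exceed those of the first by $3f/\gamma$. With zero rewards, this field is exactly $-F$. Prediction is stable for both policies, yet Q-learning is unstable. By Corollary 5.5, update (1) converges for a suitable schedule.

## 5 Theoretical results

We work under the following assumptions.

**Assumption 5.1.** The transitions $(S_t,A_t,S'_t)$ form an irreducible Markov chain on the support of $d(s,a)P(s'\mid s,a)$, with this stationary law. This includes independent samples and an irreducible chain generated by a fixed behaviour policy.

**Assumption 5.2.** The matrix $\Phi^\top D\Phi$ is positive definite.

**Assumption 5.3.** The steps $\eta_t\in(0,1]$ are nonincreasing, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

**Theorem 5.4 (Main result).** *Fix $P,\gamma,\Phi,d$ satisfying Assumption 5.2. The following are equivalent.*

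*(a) For every essential policy $\pi$, the matrix $A_\pi$ has no eigenvalue in $(-\infty,0]$.*

*(b) For every reward and every $\lambda\ge0$, the equation $\lambda x+F(x)=0$ has exactly one solution.*

*(c) For every reward, some schedule gives (2) a globally asymptotically stable equilibrium.*

*(d) A single power-law schedule gives (2) a globally exponentially stable equilibrium for every reward.*

*Suppose that these conditions and Assumption 5.1 hold, and use the schedule in (d). Let $x^*$ be the zero of $F$, let $X_t$ collect all the weights in (1), and let $X^*=(x^*,\dots,x^*)$. Under Assumption 5.3, $X_t\to X^*$ almost surely. With any sufficiently small constant step $\eta$,*

$$\mathbb E\|X_t-X^*\|\le C\big(e^{-c\eta t}\|X_0-X^*\|+\sqrt\eta\big),\tag{5}$$

*where $C,c>0$ do not depend on $\eta$, $t$ or $X_0$.*

*Proof outline.* A degree argument turns (a) into a Lipschitz bound on $(\lambda I+F)^{-1}$ for all $\lambda\ge0$ (Lemma A.1). Now freeze the traces $j,\dots,m$. The remaining variables have a unique equilibrium, which solves a projected Bellman equation with ridge $\sum_{i\ge j}c_i/\alpha$. A power-law schedule lowers this ridge gradually from one level to the next. Each trace then has little influence on these equilibria, and a weighted sum of the distances to them is a Lyapunov function (Lemma A.2). Averaging transfers the result to samples (Lemma A.3), and (3) gives necessity. Appendix A contains the complete proof. ∎

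Since $X_0$ is arbitrary, (5) applies afresh after a hidden change of rewards. No reset or task boundary is needed.

**Corollary 5.5.** *Under Assumption 5.2, condition (a) holds if all eigenvalues of each essential $A_\pi$ have positive real part. It also holds if ordinary Q-learning has globally asymptotically stable mean dynamics for every reward. Under (a), if $Q^*$ lies in the span of the features, then $\Phi x^*=Q^*$.*

To count timescales, call a map $G:\mathbb R^n\to\mathbb R^n$ **$(L,M,\mu)$-regular** in a given norm if it is $L$-Lipschitz and, for every $\lambda\ge0$, the map $\lambda I+G$ is a bijection whose inverse is $M/(\lambda+\mu)$-Lipschitz. Here $\mu>0$ and $M\ge1$. For a normal matrix, $1/M$ measures the angle between the spectrum and the negative real axis.

**Theorem 5.6 (Number of timescales).**

*(i) If $F$ is $(L,M,\mu)$-regular in some norm, then a power-law schedule with*

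$$m=\lceil16M\ln(1+2L/\mu)\rceil$$

*makes (2) globally exponentially stable, with rate at least $4^{-m}/8$.*

*(ii) For all $M\ge6$ and $\chi\ge2$, there is a prediction problem whose map $F$ is $(\chi,M,1)$-regular in the Euclidean norm, and on which every asymptotically stable schedule satisfies*

$$m\ge m_0:=\tfrac17M\ln\chi,\qquad \max_jb_j\big/\min_jb_j\ge4^{m_0-2}.$$

Thus $\Theta(M\ln(L/\mu))$ traces are necessary and sufficient in the worst case over this range. The exponential spread of their rates is also unavoidable.

## 6 Separate and Non-parametric Representations

### 6.1 Separate features

Consider any learner with values $Q_x=\Psi x$ and update direction

$$U_t(x)=y_t\big(r(S_t,A_t)+\gamma\max_aQ_x(S'_t,a)\big)-C_tx,$$

where the vector $y_t$ and the matrix $C_t$ are functions of $(S_t,A_t)$. Let $Y$ have rows $y(s,a)^\top$, and let $C=\mathbb E_d[C_t]$. Essential policies are now defined through $\Psi$.

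The separate-feature control update of [2] has this form when consolidation occurs at every step. With permanent features $\Phi$, transient features $Z$, relative permanent rate $\bar\alpha>0$ and transient decay $\epsilon\ge0$,

$$\Psi=[\Phi\ \ Z],\qquad Y=[0\ \ Z],\qquad C=\begin{pmatrix}0&-\bar\alpha\,\Phi^\top DZ\\ Z^\top D\Phi&Z^\top DZ+\epsilon I\end{pmatrix}.\tag{6}$$

We keep traces of the whole vector $x$, as in (1), and replace the update of $x$ by

$$x_{t+1}=x_t+\eta_t\Big(\alpha U_t(x_t)+C_t\sum_jc_j(\theta_{j,t}-x_t)\Big).\tag{7}$$

**Theorem 6.1.** *Let Assumptions 5.1 and 5.3 hold, and let all eigenvalues of $C$ have positive real part. Suppose that $C-\gamma'Y^\top DP_\pi\Psi$ is invertible for every essential $\pi$ and every $\gamma'\in(0,\gamma]$. Then one power-law schedule makes (7) converge almost surely, for every reward, to the unique zero of the mean of $U_t$.*

*The condition on $C$ holds for (6) whenever $Z^\top D\Phi$ has full column rank and $Z^\top DZ+\epsilon I$ is positive definite.*

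The invertibility hypothesis asks only that each prediction fixed point be unique. Prediction itself may diverge.

For shared features, $Y=\Psi=\Phi$ and $C_t=\phi_t\phi_t^\top$, so (7) decays the transient *values* at the sampled pair. The hypothesis then depends only on the span of the features. Applying Theorem 5.4 in a basis with $\Phi^\top D\Phi=I$ shows that it is equivalent to the following statement: *the projected Bellman equation has a unique solution for every reward and every discount in $(0,\gamma]$.* In that basis, (7) has mean dynamics (2), so the hypothesis is also necessary for stability under every reward.

### 6.2 Slot-based tables

Now run (1) on the table of [2], with the traces stored as copies of its entries. Assume that every observation is stored in every table, all bins are full, nothing is evicted, and $1/\ell<\rho\le1$. With several tables, $J$ in (4) becomes the mean of their bin-averaging matrices.

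**Corollary 6.2.** *Let $\kappa=q$ for one table. For several tables, assume $q<1/3$ and let $\kappa=q/(1-2q)$. Suppose that Assumptions 5.1 and 5.3 hold and $d_{\min}>0$. Then, in every finite MDP, the values converge almost surely to $Q^*$ under the power-law schedule with*

$$\alpha=\frac{1-\kappa}{4(1-q)d_{\max}},\qquad \beta=\frac{1-\kappa}{16(1+\kappa)},\qquad m=\Big\lceil\frac1\beta\ln\Big(1+\frac{4d_{\max}}{(1-\gamma)d_{\min}}\Big)\Big\rceil .$$

The permitted amount of generalization does not depend on the discount or on the sampling distribution. These affect the number of traces only logarithmically. The value $q\approx0.286$ from Section 4.1 is covered for any number of tables.

## 7 Discussion and Conclusion

Consolidation was introduced to protect old knowledge. Our results give it a second role: with enough timescales, it removes every instability of linear Q-learning except a nonpositive real eigenvalue of a single policy's TD matrix. It uses only semi-gradient updates and leaves the fixed point unchanged.

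The results have limits. The schedule needs bounds on the conditioning of the problem, and our rate of convergence can be extremely slow. Theorem 5.6 shows that widely spread timescales are unavoidable for update (1), but we make no claim about practical speed. Sampling is fixed, so an $\varepsilon$-greedy behaviour that follows the current weights is not covered. Neither are neural networks or eviction. For separate features we prove sufficiency only.

## A Appendix

### A.1 Three lemmas

The first lemma uses a classical degree argument for piecewise linear maps; see [19].

**Lemma A.1.** *Let finitely many closed polyhedral cones with nonempty interior cover $\mathbb R^n$. Let $G$ be continuous, with $G(x)=G_ix-b$ on cone $i$. If no $G_i$ has an eigenvalue in $(-\infty,0]$, then $G$ is regular in every norm, with constants independent of $b$.*

*Proof.* Fix $\lambda\ge0$ and put $H(x)=\lambda x+G(x)+b$.

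**Degree one.** For $t\in[0,1]$, the pieces of $H_t=(1-t)I+tH$ are $(1-t+t\lambda)I+tG_i$. All are invertible. By continuity in $t$, their determinants are positive. By compactness, $\|H_t(x)\|\ge c\|x\|$ for some $c>0$ and all $t,x$. For every $y$, homotopy invariance shows that $H$ has Brouwer degree one at $y$ on all large balls.

**One preimage.** Each $y$ has finitely many preimages. Let $x$ be one of them, and isolate it in a small ball. Let $E$ be the union of the cone boundaries. Since the pieces are invertible, $H^{-1}(H(E))$ has measure zero.

Choose $x'$ outside this set and so close to $x$ that $H(x')$ has the same local degree as $y$. All preimages of $H(x')$ lie in cone interiors, where the Jacobian determinant is positive. The local degree is therefore at least one. The local degrees sum to one, so $y$ has exactly one preimage.

**Lipschitz bounds.** On the image of cone $i$, the inverse is $(\lambda I+G_i)^{-1}$. These images are closed convex cones covering $\mathbb R^n$. Cutting a segment into pieces that each lie in one of them shows that $H^{-1}$ has Lipschitz constant at most $\max_i\|(\lambda I+G_i)^{-1}\|$. Similarly, $G$ has Lipschitz constant at most $L=\max_i\|G_i\|$.

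Finally, $(\lambda+1)\|(\lambda I+G_i)^{-1}\|$ is continuous on $[0,\infty)$ and tends to one. Take $\mu=1$, and let $M$ be its supremum over $i$ and $\lambda$. ∎

The next lemma is the main step. Measuring each variable against an equilibrium of the faster ones is the usual device of singular perturbation theory. Here the separation between levels is a fixed factor of four.

**Lemma A.2.** *Let $G$ be $(L,M,\mu)$-regular, and let the matrix $B$ satisfy $\|e^{-tB}\|\le e^{-\sigma t}$ for all $t\ge0$, where $\sigma>0$. Take a power-law schedule with this $\sigma$ and*

$$\alpha\le\frac{\sigma}{2L\|B\|},\qquad \beta\le\frac1{16M},\qquad m\ge\frac1\beta\ln\Big(1+\frac1{\alpha\mu}\Big).$$

*Then the system*

$$\dot x=B\Big(\sum_jc_j(\theta_j-x)-\alpha G(x)\Big),\qquad \dot\theta_j=b_j(x-\theta_j)$$

*is globally exponentially stable, with rate $\sigma4^{-m}/8$.*

*Proof.* **Equilibria of the faster variables.** Put $\lambda_j=\sum_{i\ge j}c_i$ and $\varrho=(1-\beta)^m$. The choice of $m$ gives $\varrho/(1-\varrho)\le\alpha\mu$. Summing the geometric series,

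$$c_j=\beta\Big(\lambda_j+\frac{\varrho}{1-\varrho}\Big)\le\beta(\lambda_j+\alpha\mu).$$

The map $R_j=(\lambda_jI+\alpha G)^{-1}$ is $M/(\lambda_j+\alpha\mu)$-Lipschitz. Hence $c_jR_j$ is $\frac1{16}$-Lipschitz.

Along a solution, define $v_0=B^{-1}\dot x$ and, for $1\le j\le m$,

$$v_j=c_j(x-\theta_j),\qquad \hat x_j=R_j\Big(\sum_{i\ge j}c_i\theta_i\Big),\qquad e_j=c_j(x-\hat x_j).$$

The equation for $x$ says that $\sum_{i=0}^mv_i=-\alpha G(x)$. Therefore

$$\lambda_jx+\alpha G(x)=\sum_{i\ge j}c_i\theta_i-\sum_{0\le i<j}v_i .$$

Also, $\frac{d}{dt}\sum_{i\ge j}c_i\theta_i=\sum_{i\ge j}b_iv_i$. The Lipschitz bound on $c_jR_j$ now gives

$$\|e_j\|\le\frac1{16}\sum_{0\le i<j}\|v_i\|,\qquad c_j\Big\|\frac{d\hat x_j}{dt}\Big\|\le\frac1{16}\sum_{i\ge j}b_i\|v_i\|.\tag{8}$$

All these quantities are locally Lipschitz in time, and derivatives are taken almost everywhere.

**Drift at each level.** Let $u_0=v_0$ and $u_j=c_j(\hat x_j-\theta_j)=v_j-e_j$. For $j\ge1$,

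$$\dot u_j=-b_ju_j-b_je_j+c_j\frac{d\hat x_j}{dt}.$$

Using $\|u_j\|\ge\|v_j\|-\|e_j\|$ and (8),

$$\frac d{dt}\|u_j\|\le-b_j\|v_j\|+\frac{b_j}8\sum_{0\le i<j}\|v_i\|+\frac1{16}\sum_{i\ge j}b_i\|v_i\|.\tag{9}$$

Since $u_0=\sum_jc_j\theta_j-x-\alpha G(x)$, we have

$$\dot u_0=-Bu_0-\alpha\frac d{dt}G(x)+\sum_{i\ge1}b_iv_i .$$

The middle term has norm at most $\alpha L\|B\|\|v_0\|\le\frac\sigma2\|v_0\|$. Variation of constants gives

$$\frac d{dt}\|u_0\|\le-\frac\sigma2\|v_0\|+\sum_{i\ge1}b_i\|v_i\|.\tag{10}$$

**Lyapunov function.** Let $V=\sum_{j=0}^m2^j\|u_j\|$. Combine (9) and (10), with $b_j=\sigma4^{-j}$. The coefficient of $\|v_0\|$ is at most $\sigma(-\frac12+\frac18)$. For $i\ge1$, the coefficient of $\|v_i\|$ is at most

$$\sigma\Big(4^{-i}-2^{-i}+\frac18\sum_{j>i}2^{-j}+\frac{4^{-i}}{16}\sum_{j=1}^i2^j\Big)\le\sigma2^{-i}\Big(\frac12-1+\frac18+\frac18\Big).$$

Thus $\dot V\le-\frac\sigma4\sum_i2^{-i}\|v_i\|$. On the other hand, (8) gives

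$$V\le2^{m+1}\sum_i\|v_i\|\le2\cdot4^m\sum_i2^{-i}\|v_i\| .$$

It follows that $\dot V\le-(\sigma4^{-m}/8)V$.

**Distance to equilibrium.** By (8), $\|v_j\|\le\|u_j\|+\frac1{16}\sum_{i<j}\|v_i\|$. Induction gives $\sum_i\|v_i\|\le(17/16)^mV$. If $x^*$ is the zero of $G$, regularity at $\lambda=0$ gives

$$\|x-x^*\|\le\frac M{\alpha\mu}\sum_i\|v_i\|,\qquad \|\theta_j-x\|=\frac{\|v_j\|}{c_j}.$$

Conversely, each $v_i$ is a Lipschitz function of the state that vanishes at equilibrium. So $V$ lies between two positive multiples of the distance to equilibrium. ∎

The last lemma is a standard form of the ODE method; compare [20].

**Lemma A.3.** *Let $X_{t+1}=X_t+\eta_tH(X_t,\xi_t)$. Suppose that $\xi_t$ is a finite irreducible Markov chain with stationary law $\nu$, and that each $H(\cdot,\xi)$ is Lipschitz. Let $X^*$ be globally exponentially stable for the field $\bar H=\sum_\xi\nu(\xi)H(\cdot,\xi)$. Then $X_t\to X^*$ almost surely under Assumption 5.3, and (5) holds for small constant steps.*

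*Proof.* Translate so that $X^*=0$. Choose $T$ such that the flow at least halves the norm after any time $T$ or longer. Divide the iterations into blocks whose steps sum to between $T$ and $T+1$. For a block starting at time $k$, put

$$\Delta_k=\eta_k+\sum_\xi\max_l\Big|\sum_{t=k}^l\eta_t\big(\mathbf 1\{\xi_t=\xi\}-\nu(\xi)\big)\Big|,$$

where $l$ ranges over the block. By linear growth, the size and total variation of $X_t$ on the block are $O(1+\|X_k\|)$. Moreover,

$$H(X_t,\xi_t)-\bar H(X_t)=\sum_\xi\big(\mathbf 1\{\xi_t=\xi\}-\nu(\xi)\big)H(X_t,\xi).$$

Summation by parts bounds the step-weighted partial sums of this difference by $O(\Delta_k(1+\|X_k\|))$. By Grönwall's inequality, the iterates remain within $C'\Delta_k(1+\|X_k\|)$ of the flow from $X_k$. At the start $k'$ of the next block,

$$\|X_{k'}\|\le\tfrac12\|X_k\|+C'\Delta_k(1+\|X_k\|).\tag{11}$$

Let $\mathsf P$ be the transition matrix of the chain. For each $\xi$, solve the Poisson equation $h-\mathsf Ph=\mathbf 1_{\{\xi\}}-\nu(\xi)$. The summands in $\Delta_k$ become

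$$\eta_t\big(h(\xi_{t+1})-\mathsf Ph(\xi_t)\big)+\eta_t\big(h(\xi_t)-h(\xi_{t+1})\big).$$

Under Assumption 5.3, the first terms sum to an $L^2$-bounded martingale, and the second series converges by Dirichlet's test. Hence $\Delta_k\to0$ almost surely, and (11) gives convergence.

For a constant step, the second terms telescope. Doob's inequality gives $\mathbb E[\Delta_k\mid\text{past}]=O(\sqrt\eta)$. Taking expectations in (11) and iterating gives (5). In both cases, the comparison with the flow covers times inside a block. ∎

### A.2 Proofs of the results

**Proof of Theorem 5.4.** Assume (a). Lemma A.1 makes $F$ regular, with constants independent of the reward. This gives (b), and Lemma A.2 with $B=I$ gives (d). Clearly (d) implies (c). Lemma A.3 gives the claims about samples.

Now suppose that (a) fails. Then $A_\pi v=-\lambda v$ for an essential $\pi$, some $\lambda\ge0$ and a real $v\ne0$. Fix $x^\circ$ in the interior of $\mathcal C_\pi$. By Assumption 5.2, the map $r\mapsto\Phi^\top Dr$ is onto.

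First choose $r$ so that $\lambda x^\circ+F(x^\circ)=0$. The points $x^\circ+tv$ solve the same equation for small $t$, so (b) fails.

Next choose $r$ so that $F(x^\circ)=0$. If $\lambda=0$, every schedule has a segment of equilibria. If $\lambda>0$, the equation $g(s)=\alpha\lambda$ has a root $s>0$, because $g(0)=0$ and $g(s)\to\infty$. Near $(x^\circ,\dots,x^\circ)$ the dynamics are linear in the deviation, so (3) shows that this equilibrium is unstable. In either case no schedule has a globally asymptotically stable equilibrium, and (c) fails. ∎

**Proof of Corollary 5.5.** The first claim is immediate. For the second, apply the last paragraph above with $g(s)=s$. For the third, if $\Phi x=Q^*$ then $F(x)=0$, and this zero is unique. ∎

**Proof of Theorem 5.6.** Part (i) is Lemma A.2 with $B=I$, $\alpha=1/(2L)$ and $\beta=1/(16M)$.

For (ii), let $\tau=2\arcsin(1/M)$, so that $\tau\le2.1/M\le0.35$. Put

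$$p=1+\Big\lfloor\frac{\ln\chi}{3\tau}\Big\rfloor\ge m_0,\qquad a_k=e^{3\tau(k-1)}\in[1,\chi]\quad(1\le k\le p).$$

Let $A$ be a real normal matrix with eigenvalues $-a_ke^{\pm i\tau}$, realized as in Section 4.2. Since

$$|\lambda-a_ke^{i\tau}|\ge(\lambda+a_k)\sin(\tau/2)\ge(\lambda+1)/M,$$

it is $(\chi,M,1)$-regular.

Fix an asymptotically stable schedule and an index $k$. Consider the monic polynomial $(g(s)-\alpha a_ke^{i\tau'})\prod_j(s+b_j)$. At $\tau'=0$ it has a positive root. At $\tau'=\tau$, stability and (3) exclude roots in the closed right half-plane. By continuity of the roots,

$$g(i\omega_k)=\alpha a_ke^{i\tau'}$$

for some $\tau'\in(0,\tau)$ and some real $\omega_k$. The imaginary part of $g(i\omega)$ has the sign of $\omega$, so $\omega_k>0$.

For $\omega>0$, define

$$R(\omega)=\sum_j\frac{c_j\omega^2}{\omega^2+b_j^2},\qquad W(\omega)=\sum_j\frac{c_jb_j\omega}{\omega^2+b_j^2},\qquad \Lambda(\omega)=\sum_{j:\,b_j<\omega}c_j .$$

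Then $R(\omega)=\operatorname{Re}g(i\omega)$ and $W(\omega)\le\operatorname{Im}g(i\omega)$. Hence

$$\alpha a_k\cos\tau\le R(\omega_k)\le\alpha a_k,\qquad W(\omega_k)\le\alpha a_k\tau.$$

Comparing term by term gives $|R-\Lambda|\le W$. As $\tau\le0.35$,

$$e^{-2\tau}<\cos\tau-\tau\le\frac{\Lambda(\omega_k)}{\alpha a_k}\le1+\tau<e^{\tau}.$$

Since $a_{k+1}=e^{3\tau}a_k$, the numbers $\Lambda(\omega_k)$ are positive and strictly increasing. The function $\Lambda$ takes at most $m$ positive values, so $m\ge p$. The $\omega_k$ are also increasing.

For the spread, note that $R'(\omega)\le W(\omega)/\omega$, and that the right side decreases in $\omega$. Therefore

$$3\tau\alpha a_k\le\alpha a_k(e^{3\tau}\cos\tau-1)\le R(\omega_{k+1})-R(\omega_k)\le\Big(\frac{\omega_{k+1}}{\omega_k}-1\Big)\alpha a_k\tau .$$

So $\omega_{k+1}\ge4\omega_k$. Some $b_j$ is less than $\omega_1$, because $\Lambda(\omega_1)>0$. If $p\ge2$, some $b_j$ is at least $\omega_{p-1}$, because $\Lambda(\omega_p)>\Lambda(\omega_{p-1})$. The spread is thus at least $4^{p-2}$. For $p=1$ this bound is trivial. ∎

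**Proof of Theorem 6.1.** The Lyapunov equation for $C$ gives a quadratic norm and a $\sigma>0$ with $\|e^{-tC}\|\le e^{-\sigma t}$. The mean dynamics of (7) are those of Lemma A.2, with $B=C$ and $G(x)=x-C^{-1}Y^\top D\,\mathcal TQ_x$. On an essential cone, the linear part of $\lambda I+G$ is

$$(1+\lambda)\,C^{-1}\Big(C-\frac{\gamma}{1+\lambda}Y^\top DP_\pi\Psi\Big).$$

This is invertible for every $\lambda\ge0$. Lemmas A.1–A.3 give convergence.

For the last claim, let $(u,v)$ be a complex eigenvector of the matrix in (6), with eigenvalue $s$. The off-diagonal blocks cancel in the real part of the weighted inner product, leaving

$$\operatorname{Re}s\,\big(\|u\|_2^2/\bar\alpha+\|v\|_2^2\big)=v^*(Z^\top DZ+\epsilon I)v .$$

If $v=0$, then $Z^\top D\Phi u=0$ and so $u=0$, which is impossible. Hence $\operatorname{Re}s>0$. ∎

**Proof of Corollary 6.2.** The values and their traces follow (1), with $\phi_t$ replaced by the column of $K$ at the sampled pair. Their mean dynamics are (2), with $F$ replaced by $G(Q)=KD(Q-\mathcal TQ)$. We work in the sup norm.

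We can write $K=(1-q)(I-N)^{-1}$ with $\|N\|\le\kappa<1$. For one table, $N=qJ$ because $J^2=J$. For several tables, take $N=I-(I+\frac q{1-q}J)^{-1}$ and use the Neumann series.

Put $\tilde D=(1-q)D$. The equation $\lambda Q+G(Q)=y$ is equivalent to

$$(\lambda I+\tilde D)Q=\lambda NQ+\tilde D\,\mathcal TQ+(I-N)y .$$

After division by the diagonal matrix, the right side is a contraction with factor at most $\max(\kappa,\gamma)$. So the solution exists and is unique. Compare two solutions at a coordinate where they differ most:

$$\big(\lambda(1-\kappa)+(1-\gamma)(1-q)d_{\min}\big)\|Q-Q'\|\le(1+\kappa)\|y-y'\| .$$

Thus $G$ is regular with

$$L=\frac{2(1-q)d_{\max}}{1-\kappa},\qquad M=\frac{1+\kappa}{1-\kappa},\qquad \mu=\frac{(1-\gamma)(1-q)d_{\min}}{1-\kappa}.$$

Its zero is $Q^*$. Lemma A.2 with $B=I$ and Lemma A.3 complete the proof. ∎
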